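# Online Gradient Descent Tolerates Exactly One Unit Root

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient methods for online forecasting are usually applied to a differenced series. We ask whether a well-chosen learning rate can replace this transformation, and find that the answer depends on the number $m$ of unit roots left in the regressors. For a cointegrated series, $m$ is the number of common trends. On Gaussian autoregressions, one tuning-free rate has polylogarithmic regret when $m=0$ and regret $\sqrt T\,\mathrm{polylog}\,T$ when $m=1$. Conversely, consider unconstrained gradient descent with any horizon-free rate that is computed from the data and does not overshoot. From almost every initial point, its regret exponent is at least $1/2$ when $m=1$ and at least $1$ when $m\ge2$. We also show that projected gradient descent on an error-correction model has linear regret for every constant rate. Finally, a leaky differencing transformation restores regret $O(\sqrt T\log T)$ for any number of common trends, without knowledge of the cointegrating rank.

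## 1 Introduction

Prices, demand and disease counts often share stochastic trends and seasonal cycles. When such series arrive as a stream, online gradient descent (OGD) is an attractive forecaster, because an update costs about as much as a prediction. Anava et al. (2013) analyzed OGD for ARMA models, and Liu et al. (2016) applied it to differenced series. Xie, Bijral and Lavista Ferres (2016) added seasonal differencing and an algorithm for cointegrated series, EC-VARMA-OGD. They argued that the right transformation makes OGD learn faster.

Their OGD regret bounds have the form $O(DG(T)\sqrt T)$, where $D$ is the diameter of the parameter set and $G(T)$ bounds the gradients. Under their assumption $\|x_t\|=O(\log t)$, changing the transformation changes the bound by at most a factor $\log^2T$. A series with a unit root, however, grows like $\sqrt t$, and the bound is then no longer sublinear. This affects EC-VARMA-OGD even when its model is correct, since the level $x_{t-1}$ is one of its regressors.

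The usual response to large regressors is to adjust the learning rate. We determine how many unit roots this response can absorb.

### 1.1 Contributions

We first show that EC-VARMA-OGD has linear regret on cointegrated Gaussian autoregressions, however its constant rate is tuned (Theorem 3.1).

Our main result concerns rates that adapt to the data (Theorems 4.1 and 4.2). With one unit root, the best regret exponent is exactly $1/2$. With two or more, no exponent below $1$ is attainable, even by a rate that knows the true model. In particular, for these rates, seasonal differencing reduces regret from nearly linear to polylogarithmic. Xie et al. obtain the same bound with and without it.

Ordinary differencing discards the error-correction term of a cointegrated series. We give a transformation that keeps this term and yields regret $O(\sqrt T\log T)$ for every cointegrating rank (Theorem 5.1).

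The results are theoretical, and the proofs are in the appendices.

### 1.2 Related Work

Ghai et al. (2020) point out that standard bounds, including the OGD bounds of Kozdoba et al. (2019), can become vacuous under marginal stability. The established remedy is a second-order method. Least squares has logarithmic or polylogarithmic regret under stochastic noise (Wei, 1987; Ghai et al., 2020), and recent work combines it with polynomial filters (Marsden and Hazan, 2026; Pai and Zheng, 2026). Least squares has smaller regret than OGD here, but it maintains a Gram matrix. These works do not decide whether OGD itself fails or only its analysis does.

In system identification, the stochastic gradient algorithm is known to be consistent when the condition number of the Gram matrix grows like a small power of the logarithm of its trace (Chen and Guo, 1991). Yao and Zhang (2025) allow every power below one. In our setting the condition number grows polynomially. We know of no earlier sublinear regret bound for OGD on integrated regressors, and of no lower bound that depends on the number of trends.

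Several of our tools are borrowed. Normalized steps go back to Nagumo and Noda (1967). Inequality (A.1) is the energy inequality behind Cesa-Bianchi et al. (1996) and Hassibi et al. (1996). Our telescoping arguments follow Hazan et al. (2007), and the study of consistency through products of update matrices follows Chen and Guo. The filter in Section 5 is a seasonal, time-varying version of the IVX filter, which Phillips and Magdalinos (2009) use to construct instruments.

## 2 Preliminaries: Unit Roots in the Regressors

We write $|\cdot|$ for the Euclidean and Frobenius norms. The learner sees $X_t\in\mathbb R^n$ and predicts $y_t\in\mathbb R^k$, where
$$y_t=\gamma^*X_t+\varepsilon_t,\qquad X_{t+1}=AX_t+H\varepsilon_t .$$
OGD starts at $\gamma_1\in\mathcal E$, predicts $\hat y_t=\gamma_tX_t$, and sets
$$\gamma_{t+1}=\mathrm{Proj}_{\mathcal E}\big(\gamma_t+\eta_t(y_t-\hat y_t)X_t^\top\big).$$
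Throughout, we assume:

- **A1)** The $\varepsilon_t$ are i.i.d. $N(0,\Sigma)$ with $\Sigma\succ0$, and $X_1$ is fixed.
- **A2)** The pair $(A,H)$ is controllable, and $A$ has spectral radius at most $1$.
- **A3)** The set $\mathcal E$ is closed and convex, and contains a ball of radius $r>0$ around $\gamma^*$. It may be the whole space.

Let $\mathcal F_t=\sigma(\varepsilon_1,\dots,\varepsilon_{t-1})$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Put $W_t=\gamma_t-\gamma^*$ and $e_t=\hat y_t-\gamma^*X_t$. The expected excess squared loss over the true model is
$$\mathrm{Regret}_T=\sum_{t\le T}\mathbb E|e_t|^2 .$$
Constants $c,C>0$ may depend on the model, $\mathcal E$ and $\gamma_1$, but not on $T$.

Let $m$ be the number of eigenvalues of $A$ on the unit circle, counted with multiplicity. Let $\mathcal U$ be the corresponding invariant subspace and $P$ the orthogonal projection onto it. The process $Z_t=(I-P)X_t$ obeys a stable recursion, so its mean and variance are bounded.

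### 2.1 Seasonal Models

Suppose $\Delta^d\Delta_s^{\tilde D}x_t$ is a stable autoregression. Given a transformation $\tau$, let $y_t=\tau(x_t)$, and let $X_t$ hold a fixed, sufficiently large number of its lags. Then $A$ is a companion matrix, and A2 holds in each case below.

| Algorithm | $\tau(x_t)$ | $m$ |
|---|---|---|
| ARMA-OGD | $x_t$ | $d+s\tilde D$ |
| ARIMA-OGD | $\Delta^dx_t$ | $s\tilde D$ |
| SARIMA-OGD | $\Delta^d\Delta_s^{\tilde D}x_t$ | $0$ |

### 2.2 Error-Correction Models

Suppose $x_t\in\mathbb R^k$ is integrated of order one and
$$\Delta x_t=\Pi x_{t-1}+\sum_{i=1}^M\Gamma_i\Delta x_{t-i}+\varepsilon_t,\qquad 0<\operatorname{rank}\Pi<k .$$
Take $y_t=\Delta x_t$ and $X_t=(x_{t-1},\Delta x_{t-1},\dots,\Delta x_{t-M})$. Then $\mathcal U=\ker\Pi\times\{0\}$, and $m=k-\operatorname{rank}\Pi$ is the number of common trends. The matrix $A$ is the identity on $\mathcal U$, and $\gamma^*=(\Pi,\Gamma_1,\dots,\Gamma_M)$ satisfies $\gamma^*P=0$.

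EC-VARMA-OGD is the case where $\mathcal E$ is a nuclear norm ball for $\Pi$ times a box for the $\Gamma_i$.

## 3 Constant Learning Rates

Xie et al. prescribe a constant rate that depends on the horizon. No such rate works on cointegrated data.

**Theorem 3.1.** *Suppose $m\ge1$, $A$ is the identity on $\mathcal U$, and $\mathcal E$ is compact. Suppose $W_1\ne0$ and $W_1P=0$. Then there is $c>0$ such that, for all large $T$ and every constant rate $\eta\ge0$,*
$$\mathrm{Regret}_T\ge cT .$$

*Remark 1:* In Section 2.2, the conditions on $W_1$ hold for $\gamma_1=0$, the initialization used in their experiments. The theorem is consistent with their upper bound, which is not sublinear on these data.

## 4 Data-Dependent Learning Rates

Call a sequence $(\eta_t)_{t\ge1}$ *admissible* if each $\eta_t\ge0$ is $\mathcal F_t$-measurable, does not depend on $\gamma_1$ or on a horizon, and satisfies
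$$\theta_t:=\eta_t|X_t|^2<1 .$$
This inequality says that a step stops short of the minimizer of the current loss. Examples include clipped schedules, normalized LMS with gains below one, implicit gradient descent with any schedule, and rules that skip updates when $|X_t|$ is large. An admissible rate may use the whole history of the series and the true model.

### 4.1 One Unit Root

We measure time by a clock that runs quickly only when the regressor is small:
$$\nu_t=\frac1{1+|X_t|^2},\qquad N_t=3+\sum_{j\le t}\nu_j,\qquad \mu_t=\frac{\log N_t}{N_t},\qquad \eta_t=\mu_t\nu_t. \tag{1}$$
This rate is admissible and has no parameters.

**Theorem 4.1.** *For every $\gamma_1\in\mathcal E$, OGD with the rate (1) satisfies*
$$\mathrm{Regret}_T=O(\log^5T)\ \text{ if }m=0,\qquad \mathrm{Regret}_T=O(\sqrt T\log^CT)\ \text{ if }m=1 .$$

### 4.2 Lower Bounds

**Theorem 4.2.** *Let $1\le m<n$ and $\mathcal E=\mathbb R^{k\times n}$. For every admissible rate, and every $\gamma_1$ outside a proper affine subspace,*
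$$\limsup_{T\to\infty}\frac{\log(1+\mathrm{Regret}_T)}{\log T}\ \ge\ a_m:=\begin{cases}1/2,&m=1,\\ 1,&m\ge2.\end{cases}$$

The condition $m<n$ says that the regressor has at least one stationary direction.

Informally, the coefficients in that direction are learned only if $\sum_t\eta_t|Z_t|^2$ diverges. A step with $\theta_t$ of constant order adds a constant to the loss. Learning is therefore cheap only when $|X_t|$ is far below $\sqrt t$, which requires all trends to be near zero at once. Brownian motion hits points in dimension one and in no higher dimension.

*Remark 1:* The exponent $1/2$ is sharp by Theorem 4.1. For semisimple unit roots the exponent $1$ is also sharp, since Lemma C.1 gives regret $T\,\mathrm{polylog}\,T$ for the rate (1).

*Remark 2:* A fixed invertible change of regressors preserves $m$. Thus neither a fixed preconditioner of the regressors nor the passage from VAR form to error-correction form avoids the bound.

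*Remark 3:* Rates computed from the learner's residuals depend on $\gamma_1$ and are not admissible. The proof nevertheless covers clipped AdaGrad-norm, as shown at the end of Appendix D.

## 5 Leaky Differencing

With several common trends we therefore change the regressors. We subtract a running average whose memory grows like $\sqrt t$. Applying the same filter to $y_t$ and $X_t$ preserves $\gamma^*$, including $\Pi$.

**Algorithm 1 (LD-OGD).** The input is a period $s$, with $s=1$ for nonseasonal data. Set $\bar X_t=0$ and $\bar y_t=0$ for $t\le s$. Let $\alpha_t=t^{-1/2}$ and $\eta_t=\log(t+2)/(t+2)$. For $t=1,2,\dots$:

1. Set $\tilde X_t=X_t-\bar X_t$ and predict $\hat y_t=\bar y_t+\gamma_t\tilde X_t$.
2. Set $\gamma_{t+1}=\mathrm{Proj}_{\mathcal E}(\gamma_t+\eta_t(y_t-\hat y_t)\tilde X_t^\top)$.
3. Set $(\bar X_{t+s},\bar y_{t+s})=(1-\alpha_t)(\bar X_t,\bar y_t)+\alpha_t(X_t,y_t)$.

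**Theorem 5.1.** *If $A^s$ is the identity on $\mathcal U$ and $\mathcal E$ is compact, then Algorithm 1 has $\mathrm{Regret}_T=O(\sqrt T\log T)$ for every $m$ and every $\gamma_1\in\mathcal E$.*

*Remark 1:* A round costs $O(kn)$ operations plus the projection, as for OGD. The algorithm need not know $m$, or which seasonal unit roots are present.

## 6 Conclusions and Future Work

A learning rate can absorb one unit root at the price of regret about $\sqrt T$. With two unit roots, no admissible rate gives unconstrained OGD a polynomial improvement on linear regret, whereas leaky differencing does.

Our results assume Gaussian noise and no moving average part. Theorem 4.2 is a bound along a subsequence of horizons. It does not cover projections, overshooting steps, horizon-dependent schedules or general residual-dependent rates. These cases remain open, as does the exact subpolynomial factor when $m\ge2$.

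## Appendix A: Basic Inequalities

If $\eta\ge0$ and $\eta|X|^2\le1$, expanding the square gives, for any matrix $U$ and vector $d$,
$$|U-\eta(UX-d)X^\top|^2\le|U|^2+\eta\big(|d|^2-|UX|^2\big).\tag{A.1}$$
For OGD we have $e_t=W_tX_t$. Projection does not increase the distance to any point of $\mathcal E$. Hence
$$|W_{t+1}|^2\le|W_t|^2-\eta_t(2-\theta_t)|e_t|^2+2\eta_t(1-\theta_t)\langle e_t,\varepsilon_t\rangle+\eta_t\theta_t|\varepsilon_t|^2,\tag{A.2}$$
with equality when there is no projection. Bounding $|W_{t+n}-W_t|$ by the lengths of the steps gives
$$|W_tX_{t+n}|\le|e_{t+n}|+|X_{t+n}|\sum_{j=t}^{t+n-1}\eta_j|X_j|\big(|e_j|+|\varepsilon_j|\big).\tag{A.3}$$

**Lemma A.1.** *There is $c_0>0$ with the following property. Let $U_t\in\mathbb R^{k\times n}$ be $\mathcal F_t$-measurable, and let $\chi_t$ be the indicator of*
$$|U_tX_{t+n}|\ge c_0|U_t|\quad\text{and}\quad|X_{t+n}-A^nX_t|\le1/c_0 .$$
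*Then $\mathbb E_t\chi_t\ge3/4$. Moreover, for $\mathcal F_t$-measurable $w_t\in[0,1]$ and $x>0$, with probability at least $1-ne^{-x}$,*
$$\sum_{t\le\tau}w_t\le3\sum_{t\le\tau}w_t\chi_t+3nx\quad\text{for all }\tau .$$

*Proof.* By controllability, $X_{t+n}-A^nX_t$ is a centered Gaussian vector, independent of $\mathcal F_t$, with a fixed positive definite covariance. Some row of $U_t$ has norm at least $|U_t|/\sqrt k$. Its product with $X_{t+n}$ is conditionally Gaussian with standard deviation at least $c|U_t|$. This proves the first claim.

Next, $\mathbb E_te^{-w_t\chi_t}\le1-\frac34(1-e^{-w_t})\le e^{-w_t/3}$, and $\chi_t$ is $\mathcal F_{t+n}$-measurable. So $\exp\sum(w_t/3-w_t\chi_t)$ is a supermartingale along each residue class modulo $n$. Apply Ville's maximal inequality to each class. ∎

## Appendix B: Proof of Theorem 3.1

Here $X_t$ is the sum of a nondegenerate random walk in $\mathcal U$ and a stable process. In particular, $\mathbb E\max_{t\le T}|X_t|^2\le CT$, and $(A-I)X_t$ is bounded in $L^2$.

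**Step 1: small rates.** Fix a small $\kappa\in(0,1)$ and let $\eta\le c_1/T$. For small enough $c_1$, Markov's inequality shows that with probability at least $7/8$,
$$\eta\max_{t\le T}|X_t|^2\le\kappa,\qquad\eta\sum_{t\le T}|\varepsilon_t-W_1Z_t|^2\le|W_1|^2/4 .$$
On this event apply (A.1) with $U=W_t-W_1$ and $d=\varepsilon_t-W_1X_t=\varepsilon_t-W_1Z_t$. Since $\gamma_1\in\mathcal E$, we get $|W_t-W_1|\le|W_1|/2$ for all $t\le T$.

Fix $t\le T-n$. With probability at least $7/8$, $\sum_{j=t}^{t+n-1}|\varepsilon_j|\le C_1$. By Lemma A.1 and (A.3), with probability at least $1/2$,
$$c_0|W_1|/2\le\sum_{j=t}^{t+n}|e_j|+\kappa C_1 .$$
Choose $\kappa\le c_0|W_1|/(4C_1)$. Squaring and summing over $t$ gives $\mathrm{Regret}_T\ge cT$.

**Step 2: larger rates.** Suppose the claim fails for $\eta\ge c_1/T$. Then there are sequences $T\to\infty$, $\eta\ge c_1/T$ and $t\in[T/2,T]$ along which $e_t,\dots,e_{t+n+1}\to0$ in $L^2$.

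Put $v=t+n$ and $g=\varepsilon_v-e_v$. By Lemma B.1 below, with probability tending to one,
$$c\min\{|g||X_v|,\ \theta_v|g|^2\}\le\big\langle g,\ e_{v+1}-e_v-W_{v+1}(X_{v+1}-X_v)\big\rangle.\tag{B.1}$$
The right side is tight, while $|g|$ and $|X_v|^2/T$ are tight in $(0,\infty)$. Hence $\eta T$ is bounded. Each step between $t$ and $v+1$ then has length $O_{\mathbb P}(T^{-1/2})$, so $W_{v+1}-W_t\to0$ in probability.

Along a subsequence,
$$\big(W_t,\ X_t/|X_t|,\ W_t(A-I)X_v,\ \theta_v\big)\Rightarrow(W,x,\zeta,\theta).$$
Here $\theta>0$, $x$ is a unit vector in $\mathcal U$, and $Wx=0$ because $e_t/|X_t|\to0$. The variables on the left are independent of $\varepsilon_v$, whose law has full support. Passing to the limit in (B.1), almost surely
$$c\theta|\varepsilon|^2\le-\langle\varepsilon,\zeta+WH\varepsilon\rangle\quad\text{for all }\varepsilon\in\mathbb R^k .$$
Thus $\zeta=0$ and $WH$ is injective. Since $\zeta=0$, Lemma A.1 with $U_t=W_t(A-I)$ gives $W(A-I)=0$.

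By controllability we can write $x=(A-I)z+H\varepsilon$ for some $z$ and $\varepsilon$. Then $0=Wx=WH\varepsilon$, so $\varepsilon=0$ and $x$ lies in the range of $A-I$. That range is the stable subspace of $A$, which meets $\mathcal U$ only at zero. This is a contradiction. ∎

**Lemma B.1.** *Let $\mathcal E$ have diameter $D$, and let $g=\varepsilon_t-e_t$. If $|e_t|\le r|X_t|/2$, then*
$$\langle g,(W_{t+1}-W_t)X_t\rangle\ge c\min\{|g||X_t|,\theta_t|g|^2\}.$$

*Proof.* Let $G=gX_t^\top$. We may assume $G\ne0$ and $\eta>0$. The point $W_{t+1}$ maximizes
$$F(Y)=\langle G,Y-W_t\rangle-|Y-W_t|^2/(2\eta)$$
over $\mathcal E-\gamma^*$. Also $\langle G,W_t\rangle=\langle g,e_t\rangle\le r|G|/2$.

Take $Y=(1-\beta)W_t+\beta rG/|G|$ with $\beta=\min\{1,\eta r|G|/(2D^2)\}$. Then
$$\langle G,W_{t+1}-W_t\rangle\ge F(Y)\ge\beta r|G|/2-\beta^2D^2/(2\eta)\ge\beta r|G|/4 .\qquad∎$$

## Appendix C: Proof of Theorem 4.1

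Let $\ell=\log T$. Sums run over $t\le T$ unless stated otherwise. By (1), $\mu_t$ is nonincreasing, and
$$\theta_t\le\mu_t<1,\quad\mu_t\le2\mu_{t+1},\quad\frac1{\mu_t}-\frac1{\mu_{t-1}}\le\frac{\nu_t}{\log N_{t-1}}\le\nu_t,\quad\sum_{t\le T+n}\eta_t\le C\ell^2.\tag{C.1}$$
Lemma C.1 below shows that for any fixed $q$, with probability at least $1-T^{-q}$,
$$\max_{t\le T}|Z_t|^2\le C\ell,\qquad\max_{t\le T}\frac{|W_t|^2}{\mu_t}+\sum\nu_t|e_t|^2\le C\ell^4.\tag{C.2}$$
Every quantity below is bounded by a fixed polynomial in $T$ and $\max_{t\le T}|\varepsilon_t|$. So for large $q$, the failure of (C.2) contributes $O(1)$ to each expectation.

If $m=0$, then $X_t=Z_t$, and (C.2) proves the claim.

Now let $m=1$, and write $Y\preceq Y'$ for $\mathbb EY\le C\ell^C(1+\mathbb EY')$. The unit root is $\lambda=\pm1$. Let $f$ be a left eigenvector for it, scaled so that $R_t=\lambda^{-t}f^\top X_t$ has standard normal increments $\xi_t=R_{t+1}-R_t$. Each $\xi_t$ is linear in $\varepsilon_t$. Put $h_t=1+R_t^2$. Since $f$ is not orthogonal to $\mathcal U$,
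$$c/(1+|Z_t|^2)\le\nu_th_t\le C.\tag{C.3}$$

**Step 1: the clock.** We show that
$$N_T+\sum\mu_t\preceq\sqrt T.\tag{C.4}$$
For $N_T$, use $\mathbb E\nu_t\le C\,\mathbb Eh_t^{-1}\le Ct^{-1/2}$.

For the sum, put $L=\ell\sqrt T$. Let $\psi(x)=L|x|-x^2/2$ for $|x|\le L$, and $\psi(x)=L^2/2$ otherwise. Then $\psi''=2L\delta_0-1_{(-L,L)}$ as a measure. For standard normal $\xi$, Taylor's formula gives
$$\mathbb E\psi(x+\xi)-\psi(x)=\int\mathbb E(\xi-|y-x|)_+\,\psi''(dy)\le\frac{CL}{1+x^2}-c\,1\{|x|\le L\}.$$
Since $\psi\ge0$ and $\mu_t$ is nonincreasing, $\sum\mu_t(\psi(R_t)-\psi(R_{t+1}))\le\psi(R_1)\le CL$. Therefore
$$\mathbb E\sum\mu_t1\{|R_t|\le L\}\le CL\Big(1+\mathbb E\sum\mu_t/h_t\Big).$$
By (C.1) and (C.3), $\sum\mu_t/h_t\preceq1$. Also $\sum\mathbb P(|R_t|>L)=O(1)$. This proves (C.4).

**Step 2: the error along the trend.** Let $V_t$ be the point nearest to $W_t$ in the set $\{V:VP=0,\ |V|\le r\}$, which lies in $\mathcal E-\gamma^*$. Put $\Phi_t=|W_t-V_t|^2$. Then $|V_t|\le|W_t|$, $\Phi_t\le|W_t|^2$, and
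$$\Phi_t=|W_tP|^2+(|W_t(I-P)|-r)_+^2\le|W_tP|^2+|W_t|^4/r^2.\tag{C.5}$$
Let $U_t=W_t-V_t-\eta_te_tX_t^\top$. The projection property, and (A.1) with $U=W_t-V_t$ and $d=-V_tZ_t$, give
$$\Phi_{t+1}\le|U_t+\eta_t\varepsilon_tX_t^\top|^2,\qquad|U_t|^2\le\Phi_t-\tfrac12\eta_t|e_t|^2+2\eta_t|W_t|^2|Z_t|^2.\tag{C.6}$$
In particular, $\mathbb E_t\Phi_{t+1}\le|U_t|^2+C\eta_t\mu_t$. Divide by $\mu_t^2$ and sum by parts, using $\mu_t^{-2}-\mu_{t-1}^{-2}\le2\nu_t/\mu_t$. With (C.2), this gives
$$\sum\frac{\nu_t|e_t|^2}{\mu_t}\preceq\sum\nu_t\Big(1+\frac{|W_t|^2(1+|Z_t|^2)}{\mu_t}\Big)\preceq N_T .$$
Because $P$ has rank one, $|W_tP|\,|PX_t|=|e_t-W_tZ_t|$. Hence
$$|W_tP|^2\le C\nu_t\big(|e_t|^2+|W_t|^2(1+|Z_t|^2)\big).$$
Combining the last two displays with (C.2), (C.4) and (C.5),
$$\sum\Phi_t/\mu_t\preceq N_T+\sum\mu_t\preceq\sqrt T.\tag{C.7}$$

**Step 3: removing the weights.** Multiply the first inequality of (C.6) by $h_{t+1}=h_t+2R_t\xi_t+\xi_t^2$. Odd moments of $\varepsilon_t$ vanish, so
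$$\begin{aligned}\mathbb E_t[\Phi_{t+1}h_{t+1}]&\le|U_t|^2(h_t+1)+C\eta_t|X_t||R_t||U_t|+C\eta_t^2|X_t|^2h_t\\&\le|U_t|^2(h_t+2)+C\mu_t^2\\&\le\Phi_th_t+2\Phi_t-\tfrac12\eta_th_t|e_t|^2+C\mu_t|W_t|^2|Z_t|^2+C\mu_t^2 .\end{aligned}$$
Divide by $\mu_t$ and sum by parts, using $h_t(\mu_t^{-1}-\mu_{t-1}^{-1})\le C$. By (C.2), (C.3), (C.4) and (C.7),
$$\sum|e_t|^2\preceq\sum\nu_th_t|e_t|^2\preceq\sum\big(\Phi_t/\mu_t+|W_t|^2|Z_t|^2+\mu_t\big)\preceq\sqrt T.\qquad∎$$

**Lemma C.1.** *For every $m$ and $q$, the bounds (C.2) hold with probability at least $1-T^{-q}$ for large $T$.*

*Proof.* We intersect three events, each failing with probability at most $T^{-q}/3$.

On the first, $|\varepsilon_t|^2+|Z_t|^2\le C\ell$ for $t\le T+n$. By (A.1) and (C.1), $|W_t|^2\le\Lambda:=C\ell^3$ for these $t$.

For the second, the martingale increments $2\nu_t(1-\theta_t)\langle e_t,\varepsilon_t\rangle$ are conditionally Gaussian, with variance at most $C\nu_t|e_t|^2$. Apply Ville's inequality to the exponential supermartingale. It bounds their sum up to any $\tau$ by $\frac12\sum_{t\le\tau}\nu_t|e_t|^2+C\ell$. Dividing (A.2) by $\mu_t$ and summing by parts, we get for all $\tau\le T$
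$$\frac{|W_{\tau+1}|^2}{\mu_\tau}+\frac12\sum_{t\le\tau}\nu_t|e_t|^2\le C\ell^3+\sum_{t\le\tau}\frac{\nu_t|W_t|^2}{\log N_{t-1}}.\tag{C.8}$$

For the third, apply Lemma A.1 with $U_t=W_t$, $w_t=\nu_t\min\{1,|W_t|^2/\Lambda\}$ and $x=C\ell$. When $\chi_t=1$ we have $\nu_t\le C\nu_{t+n}$, so (A.3) gives
$$\chi_t\nu_t|W_t|^2\le C\sum_{j=t}^{t+n}\big(\nu_j|e_j|^2+\eta_j|\varepsilon_j|^2\big).$$
Using $\nu_j|e_j|^2\le\Lambda$ for $j>\tau$, we obtain
$$\sum_{t\le\tau}\nu_t|W_t|^2\le C_2\sum_{t\le\tau}\nu_t|e_t|^2+C\ell^4 .$$
In the last sum of (C.8), the terms with $\log N_{t-1}\le4C_2$ contribute $O(\Lambda)$. The others contribute at most $\frac14\sum_{t\le\tau}\nu_t|e_t|^2+C\ell^4$. Rearranging proves the lemma. ∎

## Appendix D: Proof of Theorem 4.2

Write $a=a_m$. Each $e_t$ is an affine function of $\gamma_1$. So the initial points with exponent below $a$ form an affine subspace, possibly empty.

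Suppose it is the whole space. Using a finite affine basis, choose $\delta\in(0,1/8)$ so that every initial point has regret $O(T^{a-3\delta})$. Lemma D.1 below supplies a law $\mathbb Q$ for the noise and a fixed $t_0$ such that
$$\mathbb Q\le Ct^{1-a+\delta}\,\mathbb P\ \text{ on }\mathcal F_t,\qquad|X_t|^2\ge ct\ \text{ for all }t\ge t_0,\ \ \mathbb Q\text{-a.s.}\tag{D.1}$$
In particular, $\eta_t\le C/t$ for $t\ge t_0$. Pathwise statements below hold $\mathbb Q$-almost surely, with implied constants that may be random. Let $I_j$ be the set of integers in $[2^j,2^{j+1})$.

**Step 1: transferring estimates to $\mathbb Q$.** Fix an initial point. By (D.1), $\mathbb E_{\mathbb Q}\sum_{t\le T}|e_t|^2=O(T^{1-2\delta})$. Markov's inequality and Borel–Cantelli along powers of two give
$$\sum_{t\le T}|e_t|^2=O(T^{1-\delta}).\tag{D.2}$$
Also by (D.1), events in $\mathcal F_{2^{j+2}}$ of $\mathbb P$-probability $O(4^{-j})$ occur for only finitely many $j$. Gaussian tail bounds, Chernoff bounds and Lemma A.1 therefore give the following.

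1. We have $|\varepsilon_t|^2+|Z_t|^2=O(\log t)$ and $\sum_{t\le T}|\varepsilon_t|^2=O(T)$.
2. With $b_j=2^{-j\delta/8}$, only $O(b_j2^j)$ times $t\in I_j$ have $|\varepsilon_t|\le b_j$.
3. For large $j$, at least a quarter of the times $t\in I_j$ have $|W_tX_{t+n}|\ge c_0|W_t|$.
4. If the unit roots are semisimple, then $|X_t|^2=O(t\log t)$.

By item 1 and (D.1), $|X_{t+n}|\le C|X_i|$ for large $t$ and $t\le i\le t+n$. So (A.3) and item 3 give, for large $j$,
$$\min_{t\in I_j}|W_t|^2\le C2^{-j}\sum_{t\in I_j\cup I_{j+1}}\big(|e_t|^2+\theta_t^2|\varepsilon_t|^2\big).\tag{D.3}$$

**Step 2: small regret makes the rates summable.** We show that
$$\sum_t\eta_t\log t<\infty.\tag{D.4}$$

First suppose the unit roots are semisimple. Put $\sigma_j=\sum_{t\in I_j}\eta_t\theta_t|\varepsilon_t|^2$. By (D.2), item 1 and Cauchy–Schwarz,
$$\sum_{t\in I_j}\eta_t(|e_t|^2+|e_t||\varepsilon_t|)=O(2^{-j\delta/2}).$$
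Since (A.2) is an equality, uniformly in $T\ge t$ we have
$$|W_T|^2-|W_t|^2=\sum_{t\le i<T}\eta_i\theta_i|\varepsilon_i|^2+O(t^{-\delta/2}).\tag{D.5}$$
By (D.3), $\liminf|W_t|<\infty$. So (D.5) shows that $\sum\sigma_j<\infty$ and that $|W_t|$ converges.

By item 4 and $\theta_t^2=\eta_t\theta_t|X_t|^2$, the right side of (D.3) is $O(2^{-j\delta}+j(\sigma_j+\sigma_{j+1}))$. This has lower limit zero, because $\sum\sigma_j<\infty$. Hence $W_t\to0$. Letting $T\to\infty$ in (D.5) now gives $\sigma_j=O(2^{-j\delta/2})=O(b_j^4)$.

Split $\sum_{t\in I_j}\eta_t$ into three parts. Times with $\theta_t\le b_j$ contribute $O(b_j)$ by (D.1). Times with $|\varepsilon_t|\le b_j$ contribute $O(b_j)$ by item 2. The rest contribute at most $\sigma_j/b_j^3=O(b_j)$. This proves (D.4).

Now suppose some unit root is not semisimple. Then $a=1$ and $|A^i|\ge ci$. By controllability,
$$\operatorname{tr}\operatorname{Cov}_{\mathbb P}(X_t)\ge c\sum_{i<\lfloor(t-1)/n\rfloor}|A^{ni}|^2\ge ct^3$$
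for large $t$. Thus $\mathbb P(|X_t|\le t)\le Ct^{-1/2}$. By (D.1), $\mathbb E_{\mathbb Q}\eta_t\le t^{-2}+Ct^{\delta-3/2}$ for large $t$, and (D.4) follows again.

**Step 3: summable rates cannot forget the initial point.** Let
$$M_t=(I-\eta_1X_1X_1^\top)\cdots(I-\eta_{t-1}X_{t-1}X_{t-1}^\top).$$
This matrix is invertible, because every $\theta_i<1$. The difference of two runs is $D_t=D_1M_t$, which follows the OGD recursion with the noise term removed. Its errors $D_tX_t$ satisfy (D.2), and the derivation of (D.3) applies to it without the noise term. So $\liminf|D_t|=0$. By (A.1), $|D_t|$ is nonincreasing. Letting $D_1$ range over a basis, we conclude that $M_t\to0$.

By (D.4) and item 1, there is $t_1$ with $\sum_{t\ge t_1}\eta_t|Z_t|^2\le1/4$. Since $m<n$, there is a unit vector $z\perp\mathcal U$. Put $z_t=z^\top M_{t_1}^{-1}M_t$. Apply (A.1) with $U=z_t-z^\top$ and $d=-z^\top Z_t$. It gives $|z_t-z^\top|\le1/2$ for all $t\ge t_1$, which contradicts $M_t\to0$. ∎

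**Lemma D.1.** *For $m\ge1$ and every $\delta>0$, there is a law $\mathbb Q$ satisfying (D.1).*

*Proof.* Take real and imaginary parts of the left eigenvectors for the unit roots. They give a surjection $F:\mathbb R^n\to\mathbb R^{m_0}$ and an orthogonal matrix $O$ with $FA=OF$, where $m_0$ is the total geometric multiplicity.

The process $O^{-t}FX_t$ has independent centered Gaussian increments with bounded covariances. These covariances have a Cesàro limit $\bar\Sigma$, by the mean ergodic theorem for conjugation by $O$. By controllability, any $n$ consecutive ones sum to at least $cI$, so $\bar\Sigma\succ0$.

Put $R_t=\bar\Sigma^{-1/2}O^{-t}FX_t$. Then $|R_t|\le C|X_t|$. By the functional central limit theorem, $(R_{\lfloor N(1+u)\rfloor}-R_N)/\sqrt N$ converges as $N\to\infty$ to a standard Brownian motion $B_u$ in $\mathbb R^{m_0}$.

For an integer $K\ge2$ and $\rho>0$, define
$$E_N=\big\{|X_t|\ge\rho\sqrt N\text{ for }N\le t\le KN,\ \ |R_{KN}|\ge\sqrt{KN}\big\}.$$
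We claim that $K$ and $\rho$ can be chosen so that, for all large $N$,
$$\mathbb P(E_N\mid\mathcal F_N)\ge K^{a-1-\delta}\quad\text{on }\{|R_N|\ge\sqrt N\}.\tag{D.6}$$

Let $m=1$. By symmetry, assume $R_N\ge\sqrt N$. For small $\rho$, it suffices that $R_t-R_N$ stays above $-\sqrt N/2$ and ends above $\sqrt{KN}$. By the reflection principle, this probability tends to
$$\mathbb P\big(\sqrt K<B_{K-1}<\sqrt K+1\big)\ge cK^{-1/2}.$$
A large $K$ gives (D.6).

Let $m\ge2$, and choose $K$ with $K^{-\delta}\le0.03$. Project the increment onto the direction of $R_N$. Since $\mathbb P(N(0,1)>\sqrt2)>0.07$, the event $|R_{KN}|\ge\sqrt{KN}$ has conditional probability at least $0.07$ for large $N$. It remains to bound by $0.04$ the conditional probability that $|X_t|<\rho\sqrt N$ for some $t\in[N,KN]$. There are two cases.

- *Case $m_0\ge2$.* Brownian motion does not hit points. So its probability of entering a ball of radius $C\rho$ about zero by time $K$ tends to zero with $\rho$. By the strong Markov property, this is uniform over starting points of norm at least one. A Skorokhod coupling of the increments, which does not involve the starting point, transfers the bound to $R_t$.

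- *Case $m_0=1$.* There is a single unit root $\lambda=\pm1$, with a Jordan block of size at least two. A generalized left eigenvector gives a process $J_t$ with $|J_t|\le C|X_t|$ and
$$R_{t+1}=R_t+\xi_t,\qquad J_{t+1}=J_t+R_t+\xi_t'.$$
The pairs $(\xi_t,\xi'_t)$ are i.i.d. centered Gaussian, and $\operatorname{Var}\xi_t=1$. Let $b=\operatorname{Cov}(\xi_t,\xi_t')$. Given $\mathcal F_N$, the covariance of $(R_{N+h},J_{N+h})$ dominates $\sum_{i<h}(1,i+b)^\top(1,i+b)$, whose determinant is $h^2(h^2-1)/12$. Hence $\mathbb P(|X_{N+h}|<\rho\sqrt N\mid\mathcal F_N)\le C\rho^2N/h^2$ for $h\ge2$. The sum over $h>\beta N$ is at most $C\rho^2/\beta$. By Kolmogorov's inequality, $|R_{N+h}|\ge\sqrt N/2$ for all $h\le\beta N$, except with probability $4\beta$. Choose $\beta$ small, and then $\rho$.

This proves (D.6). To construct $\mathbb Q$, fix a large $t_0$ and draw the noise before $t_0$ conditionally on $|R_{t_0}|\ge\sqrt{t_0}$. For $N=t_0,Kt_0,K^2t_0,\dots$ in turn, draw the noise in $[N,KN)$ from its conditional law given $\mathcal F_N$ and $E_N$. The Ionescu-Tulcea theorem defines $\mathbb Q$. Each block multiplies the density by at most $K^{1-a+\delta}$, and every $E_N$ in this sequence holds $\mathbb Q$-almost surely. These two facts give (D.1). ∎

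*Regarding Remark 3 of Section 4.2.* Steps 1 and 2 use only one run, so they also apply to rates that depend on $\gamma_1$. Let $m\ge2$ with semisimple unit roots, and consider clipped AdaGrad-norm:
$$\eta_t=\min\Big\{\frac1{2|X_t|^2},\ c\Big(1+\sum_{j<t}|y_j-\hat y_j|^2|X_j|^2\Big)^{-1/2}\Big\}.$$
If its exponent were below one, then (D.2) and items 1 and 4 would give $1/\eta_t=O(t\log t)$. This contradicts (D.4). Its exponent is therefore at least one from every initial point.
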